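\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tl}{\text{2-Loop}}

\title{A Short Analysis of MCMC for the 2-Regular Loop Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of Belief Propagation (BP) in a pairwise binary Graphical Model (GM) is a sum over loops of the graph. Ahn, Chertkov and Shin showed that the Worm algorithm samples the 2-regular loops in polynomial time, and deduced an approximation scheme for their contribution to this sum. Their proof, like the other analyses of the Worm algorithm known to us, bounds the congestion of canonical paths through an injective encoding. We give a shorter, self-contained proof. It rests on the observation that the translates of one path by the cycle space have no transition in common, so that a single application of the Cauchy--Schwarz inequality bounds the spectral gap. The argument also lowers the bound on the relaxation time from $4\Delta mn^4$ to $2\Delta mn^2$, for a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$.
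\end{abstract}

\section{Introduction}

BP gives a fast estimate of the partition function of a GM, but on graphs with cycles this estimate is biased. The Loop Calculus \cite{CC} writes the missing factor as a series indexed by subgraphs. On planar graphs, the part of the series coming from 2-regular subgraphs can be summed exactly \cite{CCT}. Ahn, Chertkov and Shin \cite{ACS} proposed to estimate that part on general graphs by Markov Chain Monte Carlo (MCMC). Their main result says that the Worm algorithm \cite{PS}, followed by rejection, samples 2-regular loops in polynomial time (their Theorem~1), and that annealing turns the sampler into an approximation scheme (their Theorem~2).

The difficulty lies in the mixing time. The proof in \cite{ACS} adapts that of Collevecchio, Garoni, Hyndman and Tokarev \cite{CGHT}, which builds on Jerrum and Sinclair \cite{JS}. It has four stages. First, the difference of two states is decomposed into a path and ordered, oriented cycles. Second, the pairs of states routed through a given transition are encoded by subgraphs, and a decoding procedure shows that the encoding is injective. Third, the codes are summed over an enlarged space of subgraphs with zero, two or four odd vertices. Finally, a theorem of Schweinsberg \cite{Sch} converts the resulting congestion bound into a spectral gap. Later analyses of worm chains follow the same pattern \cite{GuoJ,GolJ,TBP}. Recently, Feng, Guo and Zhang \cite{FGZ} avoided congestion by arguing directly with two even subgraphs and the cycles of their difference. That work is the closest to ours in spirit. Its inequality concerns the covariance of a monotone function with the edge count in the random-cluster model, rather than the spectral gap of the Worm algorithm.

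We replace the four stages by one computation. Instead of fixing a transition and asking which pairs of states use it, we fix the difference $D$ of the pair. All pairs with this difference are joined by translates of a single path from $D$ to $\emptyset$. These translates share no transition, so there is nothing to count or decode, and summing over $D$ gives the variance bound.

The ingredients have precedents. Flipping the edges of a difference one at a time while preserving a product of two weights comes from \cite{JS}, and is related to the switching lemma \cite{GHS}. Comparing arbitrary states only with even ones follows \cite{Sch,CGHT}. Translating one path per group element is a standard device for random walks on groups \cite{DSC}. Our contribution is to apply that device to the cycle space, for one set of odd vertices at a time.

In summary, we obtain both theorems of \cite{ACS} from two short lemmas, with a relaxation time bound smaller by a factor $2n^2$ than that of \cite{CGHT,ACS}. A few formulas in \cite{ACS} are incorrect as printed, and Appendix~\ref{app:compare} documents the necessary corrections. The separate scheme of \cite{ACS} for the full series, for which no running time is claimed, is not considered here.

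\section{Preliminaries}

\subsection{Graphs and parity}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges and maximum degree $\Delta$. We identify a subgraph with its edge set $F$, and write $\partial F$ for its set of odd-degree vertices. The map $\partial$ is linear with respect to the symmetric difference $\oplus$. For $W\subseteq V$, put
\[
\cL_W=\{F\subseteq E:\partial F=W\}.
\]
The kernel $\cL_\emptyset$ is the \emph{cycle space}. It has $2^{m-n+1}$ elements, called \emph{even} subgraphs.

\subsection{Belief propagation and the loop series}

Consider a pairwise binary GM on $G$, and a BP fixed point with vertex beliefs $0<\tau_v(1)<1$ and edge beliefs $\tau_{u,v}$. The ratio of the partition function to its BP estimate is a sum over subgraphs \cite{CC}. A \emph{2-regular loop} is a subgraph in which every degree is $0$ or $2$, and these loops contribute
\[
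Z_{\tl}=\sum_{F\text{ 2-regular}}\ \prod_{e\in F}r(e),
\qquad
r(uv)=\frac{\tau_{u,v}(1,1)-\tau_u(1)\tau_v(1)}{\sqrt{\tau_u(0)\tau_u(1)\tau_v(0)\tau_v(1)}}.
\]
Since $r(e)$ is a correlation coefficient, $|r(e)|\le1$. Nothing else about BP will be used. For all $F\subseteq E$ and $W\subseteq V$, define
\[
w(e)=|r(e)|,\qquad w(F)=\prod_{e\in F}w(e),\qquad Z_W=\sum_{F\in\cL_W}w(F),
\]
and call $F$ \emph{negative} if $\prod_{e\in F}r(e)<0$.

\section{Estimating the 2-regular loop series via the Worm algorithm}

As in \cite{ACS}, we assume $\Delta\le3$, so that the 2-regular loops are exactly the even subgraphs. We first sample from
\[
\pi_{\tl}(F)=w(F)/Z_\emptyset,\qquad F\in\cL_\emptyset,
\]
and then use the samples to estimate $Z_{\tl}$.

\subsection{Sampling loops by rejection}\label{sec:sample}

The Worm algorithm is a Markov chain on $\Omega=\{F:|\partial F|\le2\}$ with stationary distribution
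\[
\pi(F)=\frac{\Psi(F)w(F)}{M},\qquad
\Psi(F)=\begin{cases}n&\text{if }\partial F=\emptyset,\\ 2&\text{if }|\partial F|=2,\end{cases}
\]
where $M$ is the normalizing constant. From state $F$, it stays put with probability $1/2$, and otherwise does the following.
\begin{enumerate}
\item Draw $v$ uniformly from $V$ if $F$ is even, and uniformly from $\partial F$ if it is not.
\item Draw a uniform edge $e$ of $G$ at $v$, and propose $F'=F\oplus\{e\}$.
\item Accept with probability $\min\Big\{1,\frac{\pi(F')q(F',F)}{\pi(F)q(F,F')}\Big\}$, where $q$ is the proposal kernel of steps 1 and 2.
\end{enumerate}
Its transition matrix $P$ is lazy and reversible with respect to $\pi$. The sampler restarts the chain until a run ends in a loop.

\begin{algorithm}[H]
\caption{Loop sampler of \cite{ACS}}\label{alg:sample}
\begin{algorithmic}[1]
\State \textbf{Input:} integers $N$ and $T$.
\For{$i=1,\dots,N$}
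\State Run $T$ steps of $P$ from $\emptyset$. If the final state is even, return it.
\EndFor
\State Return $\emptyset$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
The total variation distance between $\pi_{\tl}$ and the output distribution of Algorithm~\ref{alg:sample} is at most
\begin{equation}\label{eq:tv}
e^{-N/n}+n\,2^{m/2}\exp\Big(-\frac{T}{2\Delta mn^2}\Big).
\end{equation}
In particular, it is at most $\delta\in(0,1)$ whenever
\begin{equation}\label{eq:NT}
N\ge n\log(3/\delta)\qquad\text{and}\qquad T\ge4\Delta mn^4\log(3/\delta).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sample}. Theorem~1 of \cite{ACS} assumes $N\ge1.2\,n\log(3/\delta)$ and $T\ge(m-n+1)\log2+4\Delta mn^4\log(3n/\delta)$, which imply \eqref{eq:NT}. The bound \eqref{eq:tv} shows that $T=O(n^4+n^3\log(1/\delta))$ is already enough.

\subsection{Simulated annealing for the loop series}

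Let $Z_\emptyset(\beta)$ and $\pi_{\tl}(\beta)$ be defined as above from the edge weights $w(e)^\beta$. Let $\zeta$ be the probability under $\pi_{\tl}$ of a negative loop. Since $Z_\emptyset(0)=2^{m-n+1}$,
\begin{equation}\label{eq:product}
Z_{\tl}=(1-2\zeta)\,2^{m-n+1}\prod_{i=0}^{n-1}\rho_i,
\qquad
\rho_i=\frac{Z_\emptyset((i+1)/n)}{Z_\emptyset(i/n)}=\mathbb E_{\pi_{\tl}(i/n)}\big[w(F)^{1/n}\big].
\end{equation}
The estimator replaces $\zeta$ and each $\rho_i$ by a sample mean.

\begin{algorithm}[H]
\caption{Estimator of \cite{ACS} for $Z_{\tl}$}\label{alg:count}
\begin{algorithmic}[1]
\State \textbf{Input:} positive integers $s_1,N_1,T_1$ and $s_2,N_2,T_2$.
\For{$i=0,\dots,n-1$}
\State Call Algorithm~\ref{alg:sample} $s_1$ times with inputs $N_1,T_1$ and weights $w^{i/n}$.
\State Let $H_i$ be the average of $w(F)^{1/n}$ over the outputs $F$.
\EndFor
\State Call Algorithm~\ref{alg:sample} $s_2$ times with inputs $N_2,T_2$ and weights $w$.
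\State Let $\kappa$ be the fraction of these outputs that are negative.
\State Return $\widehat Z_{\tl}=(1-2\kappa)\,2^{m-n+1}\prod_iH_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:count}
Let $\varepsilon,\nu\in(0,1]$, and suppose that $w_{\min}=\min_ew(e)>0$ and $\zeta<1/2$. Let $(N_1,T_1)$ and $(N_2,T_2)$ satisfy \eqref{eq:NT} with
\[
\delta_1=\frac{\varepsilon w_{\min}}{16n}\qquad\text{and}\qquad\delta_2=\frac{\varepsilon(1-2\zeta)}{16},
\]
respectively, in place of $\delta$, and let
\[
s_1\ge\frac{768\,n^2}{\varepsilon^2w_{\min}}\log\frac{6n}{\nu},
\qquad
s_2\ge\frac{512\zeta+48\varepsilon}{\varepsilon^2(1-2\zeta)^2}\log\frac3\nu .
\]
Then $|\widehat Z_{\tl}-Z_{\tl}|\le\varepsilon Z_{\tl}$ with probability at least $1-\nu$. If $\zeta=0$, any $s_2\ge1$ suffices.
\end{theorem}

The proof is in Appendix~\ref{app:count}. As in \cite{ACS}, the running time is polynomial in $n$, $1/\varepsilon$, $\log(1/\nu)$, $1/w_{\min}$ and $1/(1-2\zeta)$.

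\section{Conclusion}

Once pairs of states are grouped by their difference, rapid mixing of the Worm algorithm follows from the Cauchy--Schwarz inequality on paths that share no transition. The assumption $\Delta\le3$ serves only to identify loops with even subgraphs. The relaxation time bound $2\Delta mn^2$ holds for every maximum degree and all edge weights in $[0,1]$.

\appendix

\section{Proof of Theorem \ref{thm:sample}}\label{app:sample}

A \emph{move} is a pair $(F,e)$ such that $e\in F$ and both $F$ and $F-e$ lie in $\Omega$. We view it as an undirected link between these two states. For $f:\Omega\to\mathbb R$, put
\[
Q(f)=\sum_{\text{moves }(F,e)}w(F)\big(f(F)-f(F-e)\big)^2,
\qquad
\bar f=\frac1{Z_\emptyset}\sum_{J\in\cL_\emptyset}w(J)f(J).
\]
We use two lemmas, proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}. The first is well known, and the second is the main step.

\begin{lemma}\label{lem:Z}
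For every $W\subseteq V$, we have $Z_W\le Z_\emptyset$.
\end{lemma}

\begin{lemma}\label{lem:key}
For every $W\subseteq V$ with $|W|\le2$ and every $f:\Omega\to\mathbb R$,
\[
\sum_{I\in\cL_W}w(I)\big(f(I)-\bar f\big)^2\le m\,Q(f).
\]
\end{lemma}

Sum each lemma over $W$, with coefficient $n$ for $W=\emptyset$ and $2$ for $|W|=2$. The coefficients add up to $n+2\binom n2=n^2$, so
\begin{equation}\label{eq:summed}
M\le n^2Z_\emptyset,\qquad
\operatorname{Var}_\pi f\le\mathbb E_\pi(f-\bar f)^2\le\frac{mn^2}{M}\,Q(f).
\end{equation}

\paragraph{Mixing.}
Let $(F,e)$ be a move, and let $A$ be either of its states. If $A$ is not even, then $e$ touches $\partial A$, since otherwise flipping $e$ would give four odd vertices. So in all cases $A$ proposes $e$ with probability at least $1/(\Psi(A)\Delta)$. As $w(F)\le w(F-e)$, the acceptance rule gives
\[
\pi(F)P(F,F-e)\ge\frac{w(F)}{2\Delta M}.
\]
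Hence $\langle f,f-Pf\rangle_\pi\ge Q(f)/(2\Delta M)$, and \eqref{eq:summed} yields
\[
\operatorname{Var}_\pi f\le R\,\langle f,f-Pf\rangle_\pi,\qquad R=2\Delta mn^2.
\]
(States of weight zero are never visited and contribute to neither side.) Since $P$ is lazy and reversible, its eigenvalues on mean-zero functions therefore lie in $[0,1-1/R]$.

Apply this to $h=\mathbf 1_{\{\emptyset\}}/\pi(\emptyset)-1$. The state $\emptyset$ has the largest probability among at most $2^m$ states, so $\|h\|_{L^2(\pi)}^2\le1/\pi(\emptyset)\le2^m$. By reversibility, the total variation distance $\eta$ between $P^T(\emptyset,\cdot)$ and $\pi$ satisfies
\[
\eta=\tfrac12\|P^Th\|_{L^1(\pi)}\le\|P^Th\|_{L^2(\pi)}\le2^{m/2}e^{-T/R}.
\]

\paragraph{Rejection.}
Take independent pairs $(X_i,Y_i)$, $i\ge1$, with $X_i\sim P^T(\emptyset,\cdot)$, $Y_i\sim\pi$ and $\Pr[X_i\ne Y_i]=\eta$. Let $K$ be the first index for which $Y_K$ is even. Then $Y_K\sim\pi_{\tl}$, and by \eqref{eq:summed}, $K$ is geometric with success probability $nZ_\emptyset/M\ge1/n$. Algorithm~\ref{alg:sample}, run with the $X_i$ as its trials, returns $Y_K$ unless $K>N$ or $X_i\ne Y_i$ for some $i\le K$. The event $K\ge i$ is independent of $(X_i,Y_i)$, so the exceptions have probability at most
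\[
\Pr[K>N]+\eta\sum_{i\ge1}\Pr[K\ge i]\le e^{-N/n}+n\eta.
\]
This proves \eqref{eq:tv}. Under \eqref{eq:NT}, the first term of \eqref{eq:tv} is at most $\delta/3$. So is the second, because $n2^{m/2}\le3^{n^2}$ and $e^{-T/R}\le(\delta/3)^{2n^2}$. \qed

\subsection{Proof of Lemma \ref{lem:Z}}\label{sec:pf1}

We use the percolation argument of \cite{GrJ}, as in \cite{GuoJ,FGZ}. Form $S\subseteq E$ by keeping each edge $e$ independently with probability $w(e)$. Then $Z_W$ is the expected number of $F\subseteq S$ with $\partial F=W$. These sets form a fibre of the linear map $\partial$ on the subsets of $S$, and no fibre is larger than the kernel. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pf2}

Fix $D\in\cL_W$. Delete its edges one at a time, choosing an edge at an odd vertex whenever the remaining subgraph has one. There are never more than two odd vertices, so this is a path of at most $m$ moves from $D$ to $\emptyset$. Adding an even subgraph $J$ to each state leaves its odd vertices unchanged, and gives a translated path of moves from $J\oplus D$ to $J$. The translates have two properties.
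\begin{enumerate}
\item[(i)] \emph{Distinct translates share no move.} An edge $e$ is flipped at only one step of the path. So if the translates by $J$ and $J'$ share a move that flips $e$, then $J\oplus J'$ is $\emptyset$ or $\{e\}$, and $\{e\}$ is not even.
\item[(ii)] \emph{The product $w(F)w(F\oplus D)$ is constant along each translate.} It equals $w(D)\,w(F\setminus D)^2$, and only edges of $D$ are flipped.
\end{enumerate}
Apply the Cauchy--Schwarz inequality along each translate, multiply by the constant in (ii), and sum over $J$ using (i):
\[
\sum_{J\in\cL_\emptyset}w(J)w(J\oplus D)\big(f(J\oplus D)-f(J)\big)^2
\le m\sum_{\text{moves }(F,e)}w(F)w(F\oplus D)\big(f(F)-f(F-e)\big)^2 .
\]
Now sum over $D\in\cL_W$. On the right, $\sum_Dw(F\oplus D)=Z_{\partial F\oplus W}\le Z_\emptyset$ by Lemma~\ref{lem:Z}, so the total is at most $mZ_\emptyset Q(f)$. On the left, the substitution $I=J\oplus D$ and Jensen's inequality give
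\[
\sum_{I\in\cL_W}w(I)\sum_{J\in\cL_\emptyset}w(J)\big(f(I)-f(J)\big)^2
\ge Z_\emptyset\sum_{I\in\cL_W}w(I)\big(f(I)-\bar f\big)^2 .
\]
Dividing by $Z_\emptyset$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

By Bernstein's inequality \cite[Section 2.8]{BLM}, the average of $s$ independent copies of a $[0,1]$-valued variable with mean $\mu'$ differs from $\mu'$ by more than $t$ with probability at most $2\exp(-st^2/(2\mu'+t))$. Suppose that a $[0,1]$-valued function has mean $\mu$ under a target distribution, and that we sample within total variation distance $t$ of the target. Then $|\mu'-\mu|\le t$, so
\begin{equation}\label{eq:bern}
\Pr\big[\,|\text{average}-\mu|>2t\,\big]\le2\exp\Big(-\frac{st^2}{2\mu+3t}\Big).
\end{equation}

A 2-regular loop has at most $n$ edges, so $w_{\min}\le w(F)^{1/n}\le1$ and $\rho_i\ge w_{\min}$. By Theorem~\ref{thm:sample}, we may apply \eqref{eq:bern} to $H_i$ with $\mu=\rho_i$ and $t=\varepsilon\rho_i/(16n)\ge\delta_1$. Since $2\mu+3t\le3\rho_i$,
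\[
\Pr\Big[\Big|\frac{H_i}{\rho_i}-1\Big|>\frac{\varepsilon}{8n}\Big]
\le2\exp\Big(-\frac{s_1\varepsilon^2\rho_i}{768n^2}\Big)\le\frac{\nu}{3n}.
\]
Applying \eqref{eq:bern} to $\kappa$ with $\mu=\zeta$ and $t=\delta_2$ gives
\[
\Pr\Big[\Big|\frac{1-2\kappa}{1-2\zeta}-1\Big|>\frac\varepsilon4\Big]
\le2\exp\Big(-\frac{s_2\varepsilon^2(1-2\zeta)^2}{512\zeta+48\varepsilon}\Big)\le\frac{2\nu}3.
\]
If $\zeta=0$, there are no negative loops and $\kappa=0$ for every $s_2$. With probability at least $1-\nu$, none of these $n+1$ events occurs. In that case, \eqref{eq:product} places $\widehat Z_{\tl}/Z_{\tl}$ in $[1-3\varepsilon/8,\,e^{3\varepsilon/8}]\subseteq[1-\varepsilon,1+\varepsilon]$. \qed

\section{Comparison with the printed statements}\label{app:compare}

The following remarks refer to the arXiv version of \cite{ACS}. They are not used in the proofs.

\paragraph{The transition rule.}
The proof in \cite{ACS} analyzes a lazy chain that is reversible with respect to $\pi$, following \cite{CGHT}. This is the chain of Section~\ref{sec:sample}. The rule displayed in \cite{ACS} interchanges the two cases of step~1, and its acceptance probabilities do not preserve $\pi$ even when the cases are restored. For example, on a triangle with all weights equal to $x\le1/3$, they give the triangle stationary odds $x^3/8$ against $\emptyset$, instead of $x^3$.

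\paragraph{The number of steps.}
In the value of $T$ stated in \cite{ACS}, the term $(m-n+1)\log2$ stands alone, whereas the usual passage from a spectral gap to a mixing time multiplies it by the relaxation time. The bound $4\Delta mn^4$ is thus too weak to give the stated $T$ by that route. Theorem~\ref{thm:sample} shows that the stated $T$ is nevertheless valid.

\paragraph{The sample sizes.}
The success probability in Theorem~2 of \cite{ACS} is printed as ``$\le1-\nu$'' and should read ``$\ge1-\nu$''. The values of $s_1,N_1,T_1,N_2,T_2$ given there all satisfy our hypotheses. So does
\[
s_2\ge18144\,\zeta(1-2\zeta)^{-2}\varepsilon^{-2}\lceil\log(3/\nu)\rceil,
\]
provided that $\zeta=0$ or $\zeta\ge\varepsilon/367$. For smaller positive $\zeta$ the printed claim can fail, so some correction such as our term $48\varepsilon$ is necessary. Take the zero-field Ising model on a triangle with $r(e)=-x$ on each edge, so that $\zeta=x^3/(1+x^3)$, and let $\varepsilon=1/2$ and $\nu=\zeta/2$. For small $x>0$ the printed bound allows $s_2=1$. If $N_2$ and $T_2$ are large, the estimate is then negative with probability close to $\zeta>\nu$, although $Z_{\tl}=1-x^3>0$.

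\end{document}
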